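# From Superlinear to Linear: Worst-Case Rates of Quasi-Policy Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quasi-policy iteration (QPI) solves a Markov decision process (MDP) with discount factor $\gamma$ by using a least-change approximation of the transition matrix. Its secant variant, with backtracking parameter $\gamma'\in(\gamma,1)$, converges at rate $\gamma'$ and has been claimed to converge superlinearly. We prove that the supremum of its asymptotic rate over finite MDPs is exactly $\gamma'$, so it can be asymptotically slower than value iteration. The examples have many states and tied optimal actions. A three-state MDP with ties already rules out superlinear convergence on an open set of initial data. If the optimal policy is unique and the gain matrices are bounded, the secant variant terminates finitely, whereas safeguarded QPI with the recursive prior and no secant condition either terminates or converges at best linearly. We also give a two-state example on which no deterministic weight schedule in $[0,1]$ lets the model-free variant reduce the bias of Q-learning by more than a constant factor.

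## 1. Introduction

Policy iteration is Newton's method for the Bellman equation [15], which makes it natural to look for a quasi-Newton counterpart. Sharifi Kolarijani and Mohajerin Esfahani [17] proposed one, called quasi-policy iteration (QPI). It approximates the greedy transition matrix using two *structural* constraints that this matrix satisfies exactly. They prove linear convergence at rate $\gamma$ under a safeguard and ask whether a local superlinear rate holds without a secant condition. They also state a superlinear convergence theorem for a variant with a secant condition and backtracking [17, Thm. 3.4], and a convergence theorem for a model-free variant called quasi-policy learning (QPL).

Existing lower bounds do not settle these questions. Those for first-order methods on MDPs [8, 11] impose a span condition that QPI does not satisfy. They also need more states than iterations, as do general matrix-vector lower bounds [5], and so they do not constrain the asymptotic rate on a fixed MDP.

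On the positive side, Broyden's method [1] is locally superlinear for smooth equations with a nonsingular Jacobian [2] and finite for linear ones [7]. Nonsmooth extensions use extra regularity at the root [9, 16] or special structure [14, 18]. For MDPs, Zhou, Mo and Yu [20] recently obtained superlinear convergence without assuming a unique optimal policy. Their method may use on the order of $n$ matrix-vector products per iteration, where $n$ is the number of states.

**Main contribution.** We determine how far the guarantees of [17] can be improved.

1) **Exact worst-case rate with the secant condition.** For all $0<\gamma<\gamma'<1$, the supremum of the asymptotic rate of secant QPI equals the backtracking parameter $\gamma'$ (Theorem 5). This holds with the standard initialization, with every full step accepted, on large MDPs with tied optimal actions and nearly uniform transitions. In particular, the superlinear part of [17, Thm. 3.4] is false as stated. It already fails with three states (Proposition 4).

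2) **No superlinear rate from the structural constraints.** If the optimal policy is unique and the gains are bounded, then no infinite run of safeguarded QPI with the recursive prior is superlinear (Theorem 1). Infinite runs occur from arbitrarily accurate initial data, and the rate $\gamma$ is sharp (Proposition 2). This answers the question of [17] negatively for the recursive and uniform priors.

3) **A corrected positive result.** Under the same two assumptions, secant QPI reaches the optimal value function in finitely many iterations (Theorem 3).

4) **Bias of the model-free variant.** On a two-state chain with a specified initial point, QPL keeps a fixed fraction of the bias of Q-learning. This holds for all deterministic weights in $[0,1]$ and all deterministic learning rates that are at most $1/2$ after the first step (Theorem 6).

Several ingredients are borrowed. The product form of Broyden's update is classical [10, Ch. 7]. Prescribing self-similar steps first and fitting the problem afterwards follows the counterexamples for BFGS in [3, 13]. Theorem 3 is an analogue of Gay's theorem [7], and its first step is an argument of Dennis–Moré type [4]. Theorem 6 rests on the familiar bias of plug-in value estimates [12].

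Section 2 recalls the algorithms, Section 3 states the results, and Section 4 proves them. Section 5 discusses what remains open.

**Notations.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the induced matrix norm. For $s\neq0$, we set $\hat s=s/|s|^2$. The all-one vector is $\mathbf 1$, the coordinate vectors are $e_i$, and $E=\mathbf 1\mathbf 1^\top$.

## 2. Optimal control of MDPs via QPI

Consider an MDP with $n$ states and finitely many actions $a$, each with a stochastic matrix $P^a$ and a cost vector $c^a$. The Bellman operator is the entrywise minimum $T(v)=\min_a(c^a+\gamma P^av)$. Its fixed point $v^\star$ satisfies

$$(1-\gamma)\|v-v^\star\|_\infty\le\|v-T(v)\|_\infty\le2\|v-v^\star\|_\infty. \tag{1}$$

For an iterate $v_k$, let $T_k=T(v_k)$, let $c_k$ be the cost vector of the greedy policy, and let $\theta_k=\|v_k-T_k\|_\infty$. Given an approximation $\widetilde P_k$ with *gain* $\widetilde G_k=(I-\gamma\widetilde P_k)^{-1}$, the *full step* is

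$$v_k^+=v_k-\widetilde G_k(v_k-T_k),\qquad\text{equivalently}\qquad v_k^+=T_k+\gamma\widetilde P_k(v_k^+-v_k). \tag{2}$$

The matrix $\widetilde P_k$ is the one nearest to a prior, in Frobenius norm, subject to some of the constraints

$$\text{(a) } P\mathbf 1=\mathbf 1,\qquad \text{(b) } \gamma Pv_k=T_k-c_k,\qquad \text{(c) } \gamma P(v_k-v_{k-1})=T_k-T_{k-1}. \tag{3}$$

**Structural QPI** imposes (3a) and (3b). The prior is either fixed, such as the *uniform* prior $E/n$, or *recursive*, that is, $\widetilde P_{k-1}$. The safeguard takes $v_{k+1}=v_k^+$ if the Bellman error of $v_k^+$ is at most $\gamma^{k+1}\theta_0$, and $v_{k+1}=T_k$ otherwise. Hence $\theta_k\le\gamma^k\theta_0$.

**Secant QPI** [17, Sec. 3.2.3] starts from $(v_0,\widetilde P_0)$ with $\widetilde P_0\mathbf 1=\mathbf 1$ and uses the recursive prior. For $k\ge1$ it imposes (3a) and (3c), and also (3b) if $v_k$ and $v_{k-1}$ have the same greedy policy. It takes $v_{k+1}=(1-\alpha)T_k+\alpha v_k^+$ for the first $\alpha\in\{1,\frac12,\frac14,\dots\}$ that gives $\theta_{k+1}\le\gamma'\theta_k$, where $\gamma'\in(\gamma,1)$ is fixed. Since (3b) is vacuous at $v_0=0$, the uniform prior gives the *standard initialization* $(v_0,\widetilde P_0)=(0,E/n)$.

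We consider only runs in which all gains exist. A run *terminates* if $v_k=v^\star$ for some $k$. Its *asymptotic rate* is

$$r=\limsup_{k\to\infty}\theta_k^{1/k}.$$

Superlinear convergence, in either the quotient or the root sense, forces $r=0$. Value iteration always has $r\le\gamma$.

## 3. Worst-Case Rates

### 3.1. QPI without the secant condition

The recursive prior accumulates information as Broyden's method does, so it is the natural candidate for a superlinear rate. Our first result, proved in Section 4.1, excludes this.

**Theorem 1 (Finite or linear).** *Let the optimal policy be unique. Consider a non-terminating run of structural QPI with the recursive prior and bounded gains. If the safeguard acts infinitely often, then $r=\gamma$. Otherwise, $\liminf_k\theta_{k+1}/\theta_k>0$. In both cases $r>0$.*

Non-terminating runs exist on very simple MDPs, as we verify in Section 4.2.

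**Proposition 2 (Sharpness of the rate $\gamma$).** *Take three states, one action, $P=I$, and a nonzero cost vector orthogonal to $\mathbf 1$. Let $v_0$ be the orthogonal projection of $v^\star$ onto a line through the origin in $\mathbf 1^\perp$ at angle $\vartheta\in(0,\pi/2)$ to $v^\star$.*

*(i) With the recursive prior and $\widetilde P_{-1}=(1-\tau)I+\tau E/3$, where $\tau\in(0,1]$, structural QPI satisfies $\gamma\tau\cos^2\vartheta\le\theta_{k+1}/\theta_k\le\gamma$ for all $k$.*

*(ii) With the fixed uniform prior and $\vartheta$ small enough, $r=\gamma$.*

Small $\tau$ and $\vartheta$ give arbitrarily accurate initial data in (i), while $\tau=1$ and $\vartheta\to0$ give rates approaching $\gamma$.

### 3.2. QPI with the secant condition

Under the assumptions of Theorem 1, the secant condition delivers more than superlinear convergence. The proof is also in Section 4.1.

**Theorem 3 (Finite termination).** *If the optimal policy is unique, then every run of secant QPI with bounded gains terminates.*

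Uniqueness is not assumed in [17, Thm. 3.4]. The argument there examines the Dennis–Moré condition along the previous step $v_k-v_{k-1}$, whereas the condition concerns the next step $v_{k+1}-v_k$. The following example, constructed in Section 4.4, shows that this gap cannot be closed.

**Proposition 4 (Three states).** *Let $0<\gamma<\gamma'<1$. There are an MDP with three states and four actions, and an open set of admissible pairs $(v_0,\widetilde P_0)$, from which secant QPI accepts every full step, has only positive stochastic matrices $\widetilde P_k$, and has $r>0$. The set contains the standard initialization, as well as pairs with $v_0$ arbitrarily close to $v^\star$.*

Non-negativity constraints and the normalization suggested in [17] are inactive along these runs, so they do not restore superlinear convergence.

The rate in Proposition 4 is small, and one might still hope for a linear rate better than $\gamma$. Our main result, proved in Section 4.5, shows that nothing is guaranteed beyond what backtracking enforces.

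**Theorem 5 (Exact worst-case rate).** *Let $0<\gamma<\gamma'<1$, $\rho\in(0,\gamma')$ and $\varepsilon\in(0,1)$. There is a finite MDP with discount factor $\gamma$ and all transition probabilities at least $(1-\varepsilon)/n$ on which secant QPI with the standard initialization behaves as follows. Every full step is accepted, the gains are eventually periodic and hence bounded, and $\lim_k\theta_k^{1/k}$ exists and is within $\varepsilon$ of $\rho$.*

*Consequently, the supremum of $r$ over finite MDPs with discount factor $\gamma$ equals $\gamma'$.*

On these MDPs the slowdown is caused by updating the prior. If $\widetilde P_k=E/n$ were kept fixed and full steps were taken, the span (maximum minus minimum) of $v_k-v^\star$ would contract by $\varepsilon\gamma$ per step. Since $\theta_{k+1}$ would be at most the span of $v_{k+1}-v_k$, the rate would be at most $\varepsilon\gamma$.

In both constructions all actions are optimal, but exact ties are needed only to make the slow phase infinite. The greedy actions are unique at every iterate and the acceptance tests hold strictly, so any $K$ initial iterations depend continuously on the costs. Slightly raising the costs of all actions but one makes the optimal policy unique and changes these iterations arbitrarily little. Thus, even with a unique optimal policy, the number of iterations cannot be bounded in terms of $\gamma$, $\gamma'$ and the numbers of states and actions.

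### 3.3. Model-free control: the QPL algorithm

QPL works with Q-functions $q_k$ and the synchronously sampled Bellman update $\widehat T_k$. It forms $\widetilde P_k$ from the uniform prior under the constraints $P\mathbf 1=\mathbf 1$ and $\gamma Pq_k=\widehat T_k-c$. Then

$$q_{k+1}=q_k+\alpha_k(\widehat T_k-q_k)+\alpha_k\beta_k\operatorname{clip}\big((\widetilde G_k-I)(\widehat T_k-q_k)\big),$$

where $\operatorname{clip}$ rescales a vector, if necessary, to $\infty$-norm at most $2\gamma\|c\|_\infty/(1-\gamma)^2$. The choice $\beta_k\equiv0$ is Q-learning. The next bound is proved in Section 4.6.

**Theorem 6 (Bias of QPL).** *Take two states, one action, $c=(1,0)^\top$, and $P=\mathbf 1\mu^\top$ with $\mu=(\frac14,\frac34)^\top$. Start from $q_0=c$. Let $\alpha_k,\beta_k\in[0,1]$ be deterministic, with $\alpha_k\le\frac12$ for $k\ge1$. Put $K=\frac{3\gamma}{32(1-\gamma^2)}$ and $y_k=\mathbb E\,\mu^\top(q^\star-q_k)$. Then*

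$$\mathbb E\|q_k-q^\star\|_\infty\ \ge\ y_k\ \ge\ K\prod_{j<k}\big(1-(1-\gamma)\alpha_j\big).$$

*If $(\beta_k)$ is non-increasing, then also $y_k\ge K\gamma\beta_k/(1-\gamma+\gamma\beta_k)$.*

For Q-learning, $y_k$ equals the same product times $\gamma/(4(1-\gamma))$. Thus QPL retains at least $3/16$ of this bias. With $\alpha_k=1/(k+1)$, every weight schedule inherits the order $k^{-(1-\gamma)}$ known for Q-learning [6, 19].

The second bound shows that $\beta_k\to0$ is necessary among non-increasing schedules. It also gives expected error $\Omega(k^{-0.1})$, for every $\gamma$, under the schedule $\beta_k=(k+1)^{-0.1}$ used in [17].

## 4. Technical Proofs

### 4.1. Proofs of Theorems 1 and 3

Consider a non-terminating run of either algorithm, and set $x_k=v_k-v^\star$ and $s_k=x_{k+1}-x_k$. The errors decay at least geometrically, so for large $k$ the greedy policy is the optimal one. We consider only such $k$.

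Let $A$ be $\gamma$ times the optimal transition matrix, and put $G=(I-A)^{-1}$ and $D_k=A-\gamma\widetilde P_k$. By (2),

$$v_k^+-v^\star=\widetilde G_kD_kx_k,\qquad\text{and}\qquad x_{k+1}=-GD_ks_k\ \text{ if }v_{k+1}=v_k^+. \tag{4}$$

The least-change update is $D_{k+1}=D_k(I-\Pi_k)$. Here $\Pi_k$ is the orthogonal projector onto $\operatorname{span}\{\mathbf 1,v_{k+1}\}$ for structural QPI, and onto $\operatorname{span}\{\mathbf 1,v_k,v_{k+1}\}$ for secant QPI. Both spaces lie in $\operatorname{span}\{\mathbf 1,v_k,s_k\}$, and $D_k\mathbf 1=D_kv_k=0$. Therefore

$$D_{k+1}=D_k(I-s_kw_k^\top)\quad\text{for some vector }w_k. \tag{5}$$

The spaces $\operatorname{span}\{x_j:j\ge k\}$ decrease with $k$, so they equal a fixed space $V$ for large $k$.

**Lemma 7.** *If all but finitely many steps are full, then $D_k$ is injective on $V$ for all large $k$.*

*Proof.* Since $s_j\in V$, the matrix $I-s_jw_j^\top$ maps $V$ into $V$. So (5) gives $D_jV\subseteq D_kV$ for $j\ge k$. By (4), $x_{j+1}\in GD_kV$ for all $j\ge k$. These vectors span $V$, so $\dim V\le\dim D_kV$. ∎

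*Proof of Theorem 1.* By (1), (2) and the boundedness of the gains, the Bellman error of $v_k^+$ is at most $C\theta_k$ for a constant $C$. Whenever the safeguard acts, we thus have $C\theta_k>\gamma^{k+1}\theta_0$. If this happens infinitely often, then $r=\gamma$.

Otherwise Lemma 7 applies. The vector $v^\star$ is not a multiple of $\mathbf 1$, for then $D_kx_k=0$ and the run would terminate by (4). In (5) we may take $w_k=\hat u_{k+1}$, where $u_k=(I-E/n)v_k$ has a nonzero limit. Hence $\sum_k|s_k||w_k|<\infty$.

Choose $k_0$ large, with $\sum_{k\ge k_0}|s_k||w_k|\le\frac12$. For $k>k_0$,

$$D_k=D_{k_0}(I-s_{k_0}w_{k_0}^\top)\cdots(I-s_{k-1}w_{k-1}^\top).$$

The product following $D_{k_0}$ maps $V$ into $V$ and keeps at least half the norm of every vector. Since $GD_{k_0}$ is injective on $V$, there is $\sigma>0$ such that

$$|x_{k+1}|=|GD_ks_k|\ge\sigma|s_k|\ge\sigma(|x_k|-|x_{k+1}|)\qquad(k>k_0).$$

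Thus $|x_{k+1}|\ge\frac{\sigma}{1+\sigma}|x_k|$, and (1) completes the proof. ∎

*Proof of Theorem 3.* Suppose that the run does not terminate. Since $\Pi_k$ is an orthogonal projector,

$$\|D_{k+1}-D_k\|_F^2=\|D_k\|_F^2-\|D_{k+1}\|_F^2.$$

So $\epsilon_k=\sup_{j\ge k}\|D_{j+1}-D_j\|$ tends to zero. Backtracking and (1) give $|s_j|\le C(\gamma')^{j-k}|x_k|$ for $j\ge k$. Using $x_k=-\sum_{j\ge k}s_j$ and the secant condition $D_{j+1}s_j=0$, we obtain

$$|D_kx_k|\le\sum_{j\ge k}|(D_k-D_{j+1})s_j|\le C\epsilon_k|x_k|\sum_{i\ge0}(i+1)(\gamma')^i=o(|x_k|).$$

By (4) and the boundedness of the gains, the full step is eventually always accepted. Now $D_{k+1}s_k=0$ with $0\ne s_k\in V$ contradicts Lemma 7. ∎

### 4.2. Proof of Proposition 2

We keep the notation above, with $A=\gamma I$. Then $\theta_k=(1-\gamma)\|x_k\|_\infty$ and $I-\gamma\widetilde P_k=(1-\gamma)I+D_k$. The iterates will stay in the plane $\mathbf 1^\perp$. Let $\nu_k$ be a consistently oriented unit normal to $v_k$ in that plane, with $\nu_0=x_0/|x_0|$.

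(i) We show by induction that $v_k$ moves monotonically along the segment from $v_0$ to $v^\star$. Assume this up to time $k$, and let $\vartheta_j\in[0,\vartheta]$ be the angle between $v_0$ and $v_j$. From $D_0=\gamma\tau\nu_0\nu_0^\top$ and $D_{j+1}=D_j\nu_{j+1}\nu_{j+1}^\top$ we get

$$D_k=\gamma\tau\prod_{j<k}\cos(\vartheta_{j+1}-\vartheta_j)\,\nu_0\nu_k^\top.$$

The product is at least $\cos\vartheta_k$. Hence $D_k\nu_0=\eta_k\nu_0$ with $\gamma\tau\cos^2\vartheta\le\eta_k\le\gamma$. The gain therefore exists, and by (4) the full step multiplies $x_k$ by $\eta_k/(1-\gamma+\eta_k)\in[\eta_k,\gamma]$. This step passes the safeguard, which completes the induction.

(ii) Now $D_k=\gamma\nu_k\nu_k^\top$. Thus $x_{k+1}$ is $\gamma\nu_k\nu_k^\top x_k$ after a full step and $\gamma x_k$ after a safeguard step. So $|x_k|\le\gamma^k|v^\star|\sin\vartheta$, and for small $\vartheta$ the angles between consecutive normals sum to at most $\pi/3$. The projections together then retain a factor of at least $\cos(\pi/3)$, which gives $|x_k|\ge\gamma^k|x_0|/2$. ∎

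### 4.3. A reduction to Broyden's recursion

In the next two proofs we choose $v^\star$ and the matrices $P^a$, and set $c^a=v^\star-\gamma P^av^\star$. Then

$$T(v^\star+y)=v^\star+\gamma\min_aP^ay.$$

Let $U\in\mathbb R^{n\times d}$ satisfy $U^\top U=I$ and $U^\top\mathbf 1=0$. From now on, $x_k$ and $s_k=x_{k+1}-x_k\neq0$ are vectors in $\mathbb R^d$.

**Lemma 8 (Reduction).** *Suppose that every $I-A_k$ is invertible and*

$$x_{k+1}=f_k+A_ks_k,\qquad A_{k+1}=A_k+(f_{k+1}-f_k-A_ks_k)\hat s_k^\top. \tag{6}$$

*Suppose also that $\gamma\min_aP^aUx_k=Uf_k+\psi_k\mathbf 1$, where in every state the unique minimizer is an action $a_k$, with $a_{k+1}\neq a_k$. Start secant QPI from $v_0\in v^\star+Ux_0+\mathbb R\mathbf 1$ and from a matrix $\widetilde P_0$ of the form below, with any $\ell_0$. As long as full steps are taken,*

$$\gamma\widetilde P_k=\tfrac\gamma nE+(UA_k+\mathbf 1\ell_k^\top)U^\top,\qquad v_k-T_k=U(x_k-f_k)+\chi_k\mathbf 1,$$

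*where, with $\Delta_k=\psi_{k+1}-\psi_k$,*

$$\chi_{k+1}=\ell_k^\top s_k-\Delta_k,\qquad \ell_{k+1}=(I-\hat s_ks_k^\top)\ell_k+\Delta_k\hat s_k. \tag{7}$$

*Proof.* Suppose inductively that $\widetilde P_k$ has the stated form and $v_k=v^\star+Ux_k+\xi_k\mathbf 1$. Then $T_k=v^\star+Uf_k+(\gamma\xi_k+\psi_k)\mathbf 1$, so $\chi_k=(1-\gamma)\xi_k-\psi_k$.

The matrix $I-\gamma\widetilde P_k$ is invertible, since in a suitable basis it is block triangular with diagonal blocks $1-\gamma$, $I-A_k$ and $I$. Substitution shows that (2) is solved by $v^\star+Ux_{k+1}+\xi_{k+1}\mathbf 1$ with $(1-\gamma)\xi_{k+1}=\psi_k+\ell_k^\top s_k$. This gives the formula for $\chi_{k+1}$.

The greedy policy has changed, so only (3a) and (3c) are imposed. By (2), the error in (3c) is $T_{k+1}-v_{k+1}$. The least change of $\gamma\widetilde P_k$ is therefore $(T_{k+1}-v_{k+1})(U\hat s_k)^\top$, which agrees with (6) and (7). ∎

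### 4.4. Proof of Proposition 4

Take $n=3$ and $d=2$. With indices modulo 4, define the column vectors

$$d_0=(0,-1),\quad d_1=(1,-1),\quad d_2=(0,1),\quad d_3=(1,1).$$

Let $S_0=0$ and $S_{a+1}=S_a+d_{a+1}d_a^\top$, so that

$$S_1=\begin{pmatrix}0&-1\\0&1\end{pmatrix},\quad S_2=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\quad S_3=\begin{pmatrix}0&0\\1&1\end{pmatrix},\quad S_4=0.$$

Set $v^\star=-Ud_0$ and, for $a=0,\dots,3$,

$$\gamma P^a=\tfrac\gamma3E+\epsilon\big(US_{a+1}-20\,\mathbf 1d_a^\top/|d_a|\big)U^\top.$$

The matrices $P^a$ are stochastic for small $\epsilon>0$. The directions $d_a$ are at least $\pi/4$ apart, $\|S_a\|\le\sqrt2$, and $20(1-\cos\frac\pi4)>2\sqrt2$. So on an open cone around $d_a$ that is independent of $\epsilon$, action $a$ is uniquely greedy in every state. On this cone, $f=\epsilon S_{a+1}x$ and $|\psi|\le20\epsilon|x|$.

Write $A_k=\epsilon S$. A step of (6) from cone $a$ to cone $a+1$ is

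$$y=(I-\epsilon S)^{-1}(S_{a+1}-S)x,\qquad x_+=\epsilon y,\qquad s=\epsilon y-x,$$
$$S_+=S+(\epsilon S_{a+2}y-S_{a+1}x-Ss)\hat s^\top.$$

Near $(d_a/|d_a|,S_a)$, the map $(x/|x|,S)\mapsto(y/|y|,S_+)$ is smooth, jointly with $\epsilon$ near zero. At $\epsilon=0$ it becomes $y=(S_{a+1}-S)x$ and $S_+=S+y\hat x^\top$. It then sends $(d_a/|d_a|,S_a)$ to $(d_{a+1}/|d_{a+1}|,S_{a+1})$, with $|y|/|x|=\sqrt2$.

We show that this four-cycle is attracting. Use the normals $\nu_0=\nu_2=(1,0)$, $\nu_1=(1,1)$ and $\nu_3=(1,-1)$. To first order, a perturbation $(d_a+\varphi_a\nu_a,\ S_a+\Sigma_a)$ evolves by

$$\varphi_{a+1}=-\tfrac12\nu_{a+1}^\top\Sigma_ad_a,\qquad \Sigma_{a+1}=(\Sigma_a\hat\nu_a+\varphi_ad_{a+1})\nu_a^\top.$$

Write $\Sigma_1=\binom uw\nu_0^\top$ and $t=\varphi_1+(w-u)/2$. Since $\nu_{a-1}^\top\nu_a=\nu_{a-1}^\top d_a=1$, we find

$$\Sigma_2=\binom{u/2}{w/2+\varphi_1}\nu_1^\top,\ \ \varphi_2=-\frac u2;\qquad \Sigma_3=\binom0t\nu_2^\top,\ \ \varphi_3=\frac t2;\qquad \Sigma_4=0,\ \ \varphi_4=0.$$

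So the four-step map has zero derivative at $(d_0,0)$, and it sends a sufficiently small closed ball around this point into its interior. For small $\epsilon>0$, it still maps the ball into itself. Every orbit from the ball visits the four cones in turn and satisfies $A_k=O(\epsilon)$ and

$$\epsilon|x_k|\le|x_{k+1}|\le2\epsilon|x_k|.$$

Consecutive steps make angles close to $\pi/4$ or $3\pi/4$. Thus the product of two consecutive projectors in (7) has norm at most $0.8$. Since $\Delta_k\hat s_k=O(\epsilon)$, any $|\ell_0|<\epsilon$ gives $\ell_k=O(\epsilon)$ for all $k$.

Lemma 8 now yields $\widetilde P_k=E/3+O(\epsilon)$, $\theta_k=\Omega(|x_k|)$ and $\theta_{k+1}=O(\epsilon)|x_k|$. For small $\epsilon$, every full step is therefore accepted, every $\widetilde P_k$ is positive, and $r\ge\epsilon$.

Finally, $(x_0,\xi_0,A_0,\ell_0)$ are coordinates on all admissible initial pairs. The conditions above hold on an open set that contains the standard initialization and is invariant under positive scaling of $v_0-v^\star$. ∎

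### 4.5. Proof of Theorem 5

We build a self-similar solution of (6) in $\mathbb R^3=\mathbb C\times\mathbb R$, writing $x=(x^{\rm v},x^{\rm h})$. The *visible* part $x^{\rm v}$ will live on three states. The *hidden* part $x^{\rm h}$ will be spread over many states, so that it drives the Frobenius update but is negligible in the $\infty$-norm. Each period has a long slow block and a bounded number of fast steps that restore the matrix exactly.

Let $M$ be a large integer and put

$$\delta=M^{-6},\qquad\kappa=M^{-1},\qquad\zeta=\rho e^{\mathrm i/M^2}.$$

Asymptotic notation refers to $M\to\infty$ with $\gamma,\gamma',\rho,\varepsilon$ fixed, uniformly in all indices.

**Step 1: the slow block.** Define

$$z_j=(\delta^4\zeta^j,\ \delta^{-3j})\quad(0\le j\le M),\qquad z_{M+1}=\Big(\frac{\delta^4\zeta^{M+1}}{1-\zeta},\ 1-\delta^{-3M}\Big).$$

Then $Z_j:=\sum_{i=j}^{M+1}z_i^{\rm v}=\delta^4\zeta^j/(1-\zeta)$. Let $W_{M+1}=I$, $W_j=W_{j+1}(I+z_{j+1}\hat z_j^\top)$ and $b_j=W_jz_j$. We claim that

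$$b_j^{\rm v}=Z_j\big(1+O(\delta^2)\big),\qquad W_0=I+O(\delta^2). \tag{8}$$

We have $W_j=I+\sum_{i=j}^Mb_{i+1}\hat z_i^\top$. Hence $b_j=z_j+b_{j+1}+\sum_{j<i\le M}(\hat z_i^\top z_j)b_{i+1}$ for $j\le M$, and summation gives

$$b_j^{\rm v}=Z_j+\sum_{j\le l<i\le M}(\hat z_i^\top z_l)\,b_{i+1}^{\rm v}.$$

For $i\le M$ we have $\sum_{l<i}|z_l|/|z_i|\le2\delta^3$. If $|b_i^{\rm v}|\le2|Z_i|$ for all $i>j$, the double sum is therefore at most $4M\delta^3|Z_j|$ in modulus. Backward induction proves the first claim. It follows that the two visible rows of $W_0-I$ are $O(\delta^4)$.

The hidden row of $W_M$ is $y^\top$, where $y=(e_3-z_M^{\rm h}\hat z_M)+\hat z_M$. The term in parentheses is the component of $e_3$ orthogonal to $z_M$, and it has length $|z_M^{\rm v}|/|z_M|$. So $|y|\le2\delta^{3M}$ and $b_M^{\rm h}=1$. For $j<M$,

$$e_3^\top W_j=y^\top+\sum_{i=j}^{M-1}b_{i+1}^{\rm h}\hat z_i^\top.$$

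Multiplying by $z_j$ gives $|b_j^{\rm h}-b_{j+1}^{\rm h}|\le8\delta^3$, provided that $|b_i^{\rm h}|\le2$ for $j<i\le M$. Backward induction gives $b_j^{\rm h}=1+O(M\delta^3)$ for $j\le M$. Thus $e_3^\top W_0=b_1^{\rm h}\hat z_0^\top+O(\delta^3)=e_3^\top+O(\delta^2)$, which proves (8).

**Step 2: the fast block.** Consider the orthonormal basis

$$o_l=\big(\sqrt{2/3}\;\mathrm i\,e^{2\pi\mathrm il/3},\ 1/\sqrt3\big),\qquad l=1,2,3.$$

List the 18 ordered pairs $(e_l,\pm e_j)$ one after another, and append $-o_3,o_1,o_2,o_3$. This gives unit vectors $d_1,\dots,d_J$ with $J=40$.

The matrices $d_{i+1}d_i^\top$ include all $\pm e_je_l^\top$, so their convex hull contains $0$ in its interior. This property survives small perturbations. Perturb the first 36 unit vectors, independently of $M$, so that all $d_i^{\rm v}$ are nonzero and have distinct arguments, none equal to zero.

The linear map $L(t)=\sum_{i<J}t_id_{i+1}d_i^\top$ sends the non-negative orthant onto $\mathbb R^{3\times3}$. It therefore has a linear right inverse $L^\dagger$. Solving $L(t)=-L(\mathbf 1)$ with $t\ge0$ also gives a vector $\tau\ge\mathbf 1$ with $L(\tau)=0$. Write

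$$(I+t_{J-1}d_Jd_{J-1}^\top)\cdots(I+t_1d_2d_1^\top)=I+L(t)+Q(t),\qquad Q(t)=O(|t|^2). \tag{9}$$

Given any $W=I+O(\delta^2)$, the continuous map $u\mapsto L^\dagger(W-I-Q(\delta\tau+u))$ sends the cube $\|u\|_\infty\le\delta/2$ into itself. By Brouwer's theorem it has a fixed point $u$. For $t=\delta\tau+u$, the product (9) equals $W$, and all $t_i$ are positive and $\Theta(\delta)$.

**Step 3: closing the orbit.** Put

$$\mu_1=\delta^2|Z_{M+1}|,\qquad\mu_{i+1}=t_i\mu_i,\qquad\lambda=\delta^2\mu_J,\qquad p=J+M+2.$$

Define

$$s_0=z_{M+1},\qquad s_i=\mu_id_i\ \ (1\le i\le J),\qquad s_{J+1+j}=\lambda z_j\ \ (0\le j\le M+1),$$

and extend by $s_{k+p}=\lambda s_k$. Let $R_k=I+s_{k+1}\hat s_k^\top$.

The matrices $R_0$, $R_J$ and $R_{p-1}\cdots R_{J+1}=W_0$ do not depend on $t$, and each is $I+O(\delta^2)$. The product $R_{J-1}\cdots R_1$ is (9). By Step 2 we can choose $t$ so that

$$R_{p-1}\cdots R_0=I.$$

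In particular, every $R_k$ is invertible. Moreover, $\lambda=\Theta(\delta^{J+7}\rho^M)$, so $\lambda<1$ and

$$\lambda^{1/p}\to\rho. \tag{10}$$

Set $B_0=I$ and

$$B_k=(R_{k-1}\cdots R_0)^{-1},\quad A_k=I-B_k,\quad g_k=-B_ks_k,\quad x_k=-\sum_{j\ge k}s_j,\quad f_k=x_k-g_k.$$

The first equation of (6) holds by definition. The second follows from $B_k=B_{k+1}R_k=B_{k+1}-g_{k+1}\hat s_k^\top$. Advancing $k$ by $p$ leaves $A_k$ unchanged and multiplies $x_k,f_k,g_k$ by $\lambda$.

We have $B_k=I+O(\delta)$ for $k\le J$, and $B_{J+1+j}=W_j$. Also, $(1-\lambda)x_1^{\rm v}=-\sum_i\mu_id_i^{\rm v}-\lambda Z_0=O(\mu_1)$, so $x_{p+1}^{\rm v}=O(\delta^2\lambda|Z_{M+1}|)$. Together with (8), this shows that both $x_k^{\rm v}$ and $g_k^{\rm v}$ have the form

$$\begin{cases}-\mu_kd_k^{\rm v}\,(1+O(\delta)),&1\le k\le J,\\[2pt]-\lambda Z_j\,(1+O(\delta)),&k=J+1+j,\quad0\le j\le M+1.\end{cases} \tag{11}$$

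Hence $|f_k^{\rm v}|=O(\delta)|x_k^{\rm v}|$. The arguments of the $Z_j$ are $O(1/M)$ and are spaced $M^{-2}$ apart. So the pairwise angles between $x_1^{\rm v},\dots,x_p^{\rm v}$ are at least $M^{-2}/2$.

**Step 4: the MDP.** Choose $N$ so large that $|f_k^{\rm h}|+|g_k^{\rm h}|\le\sqrt{2N}\,\delta|x_k^{\rm v}|$ for $1\le k\le p$, and hence for all $k$. Let $n=3+2N$, and let $U_0$ be a linear isometry from $\mathbb C$ onto the zero-sum plane of $\mathbb R^3$. Define

$$Ux=\Big(U_0x^{\rm v},\ \frac{x^{\rm h}}{\sqrt{2N}}\mathbf 1_N,\ -\frac{x^{\rm h}}{\sqrt{2N}}\mathbf 1_N\Big),\qquad\bar\mu=\frac{1-\varepsilon}n\mathbf 1+\frac\varepsilon3(e_1+e_2+e_3).$$

Then $\bar\mu^\top U=0$ and $\|Uf_k\|_\infty=O(\delta)|x_k^{\rm v}|$. For the actions $a=1,\dots,p$, put

$$\gamma P^a=\gamma\mathbf 1\bar\mu^\top+\Big(\frac{Uf_a}{|x_a^{\rm v}|}-\kappa\mathbf 1\Big)u_a^\top,\qquad u_a=U\Big(\frac{x_a^{\rm v}}{|x_a^{\rm v}|},0\Big).$$

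The last term of $\gamma P^a$ has zero row sums, is supported on the first three columns, and has entries of size at most $2\kappa$. Thus $P^a$ is stochastic with all entries at least $(1-\varepsilon)/n$.

If $a\equiv k\pmod p$, then $\gamma P^aUx_k=Uf_k-\kappa|x_k^{\rm v}|\mathbf 1$. For any other action, the angle bound shows that every entry is larger by at least

$$\big(\kappa M^{-4}/9-O(\delta)\big)|x_k^{\rm v}|>0.$$

Take $v^\star=-Ux_0$. Lemma 8 then applies to the standard initialization, with $\ell_0=0$ and $\psi_k=-\kappa|x_k^{\rm v}|$.

**Step 5: acceptance of the full steps.** We verify that $\theta_{k+1}<\gamma'\theta_k$ along the full-step orbit. From $\theta_k=\|Ug_k+\chi_k\mathbf 1\|_\infty$ and (11),

$$\max\{|\chi_k|,\ |x_k^{\rm v}|/2\}\le\theta_k\le|\chi_k|+O(|x_k^{\rm v}|). \tag{12}$$

For the lower bound, restrict to the first three states. The estimates in (11) also give, for every $k$,

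$$\Delta_k=\kappa(|x_k^{\rm v}|-|x_{k+1}^{\rm v}|)=\kappa|s_k^{\rm v}|(1+o(1)).$$

By (7), $\ell_{k+1}^\top s_k=\Delta_k$ and $|\ell_{k+1}|\le|\ell_k|+\kappa|s_k^{\rm v}|/|s_k|$. These increments sum to $O(\kappa)$ over a period. The three orthogonal steps along $o_1,o_2,o_3$ erase the earlier value of $\ell$ and leave

$$\ell_{J+1}=\sum_{k=J-2}^J\Delta_k\hat s_k=\kappa\big(\sqrt2\,e_3+o(1)\big).$$

So $\ell_k$ is $p$-periodic from $k=J+1$ on, and $\ell_k=O(\kappa)$ throughout. Each step of the slow block changes $\ell^{\rm v}$ by $O(\kappa)|s_k^{\rm v}|/|s_k|=O(\kappa\delta^4)$. Hence $\ell_k^{\rm v}=o(\kappa)$ for $J+1\le k\le p$.

We check $k=0$ and $1\le k\le p$. After scaling, the same estimates apply to every later period.

*Case $0\le k\le J$.* Here $\chi_{k+1}=O(\kappa)|x_k^{\rm v}|$, where for $k=0$ we use $\ell_0=0$. Also $|x_{k+1}^{\rm v}|=O(\delta)|x_k^{\rm v}|$. By (12), $\theta_{k+1}=O(\kappa)\theta_k$.

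*Case $k=J+1$.* The step $s_{J-3}$ points along $-o_3$, and the next two steps are orthogonal to it. So $\ell_J^\top o_3=-\kappa(\sqrt{2/3}+o(1))$, and

$$\chi_{J+1}=-\kappa\mu_J\big(2\sqrt{2/3}+o(1)\big),\qquad\chi_{J+2}=\kappa\lambda\big(\sqrt2+o(1)\big).$$

Therefore $\theta_{J+2}=\Theta(\kappa\lambda)=O(\delta^2)\theta_{J+1}$.

*Case $k=J+1+j$ with $1\le j\le M$.* Put $\omega=s_k^{\rm h}/s_{k-1}^{\rm h}$. Eliminating $\ell_k^{\rm h}$ by means of $\ell_k^\top s_{k-1}=\Delta_{k-1}$ gives

$$\chi_{k+1}=\omega\big(\Delta_{k-1}-\langle\ell_k^{\rm v},s_{k-1}^{\rm v}\rangle\big)+\langle\ell_k^{\rm v},s_k^{\rm v}\rangle-\Delta_k, \tag{13}$$

with real inner products. Here $\omega=\delta^{-3}$ and $|s_{k-1}^{\rm v}|=\lambda\delta^4\rho^{j-1}$. By (12) and (13),

$$\theta_{J+2+j}=\kappa\lambda\delta\rho^{j-1}(1+o(1)).$$

Thus $\theta_{k+1}/\theta_k$ is $O(\delta)$ for $j=1$, and it is $\rho+o(1)<\gamma'$ for $2\le j\le M$.

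*Case $k=p$.* Identity (13) holds with $|\omega|\le1$, so $\chi_{p+1}=O(\kappa)|x_p^{\rm v}|$. Since $|x_{p+1}^{\rm v}|=O(\delta^2)|x_p^{\rm v}|$, we get $\theta_{p+1}=O(\kappa)\theta_p$.

For large $M$, every full step is therefore accepted. The matrices $\widetilde P_k$ are eventually periodic, and $\theta_{k+p}=\lambda\theta_k>0$ for $k\ge J+2$. So $\theta_k^{1/k}\to\lambda^{1/p}$, which is within $\varepsilon$ of $\rho$ by (10). Since backtracking always gives $r\le\gamma'$, letting $\rho\uparrow\gamma'$ and $\varepsilon\downarrow0$ proves the last assertion. ∎

### 4.6. Proof of Theorem 6

We have $\widehat T_k=c+\gamma\widehat P_kq_k$, where $\widehat P_k$ is the zero-one matrix of the independently sampled transitions. We claim that $q_k\in[0,(1-\gamma)^{-1}]^2$ and $h_k:=q_k(1)-q_k(2)>0$ for all $k$.

Suppose this holds at time $k$. Then $\mathbf 1$ and $q_k$ span $\mathbb R^2$, so the constraints force $\widetilde P_k=\widehat P_k$. The correction equals $\widetilde G_kc-\widehat T_k=\gamma\widehat P_k(\widetilde G_kc-q_k)$. Its $\infty$-norm is at most $\gamma/(1-\gamma)$, so it is not clipped, and

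$$q_{k+1}=(1-\alpha_k)q_k+\alpha_k\big((1-\beta_k)\widehat T_k+\beta_k\widetilde G_kc\big). \tag{14}$$

This is a convex combination of points in the square. With $\sigma=\det\widehat P_k\in\{-1,0,1\}$,

$$h_{k+1}=(1-\alpha_k)h_k+\alpha_k\Big((1-\beta_k)(1+\gamma\sigma h_k)+\frac{\beta_k}{1-\gamma\sigma}\Big).$$

For $k=0$ this is positive because $h_0=1$. For $k\ge1$ it is at least $(1-\alpha_k-\gamma\alpha_k)h_k>0$. The claim follows.

Every possible $\widehat P_k$ satisfies $\widehat P_k^3=\widehat P_k$, and so does $P$. Hence

$$\widetilde G_k=I+\frac{\gamma\widehat P_k+\gamma^2\widehat P_k^2}{1-\gamma^2},$$

and the same formula with $P$ gives $(I-\gamma P)^{-1}$. Both states move to state 1 with probability $\frac1{16}$, and $\widehat P_k$ is a permutation with probability $\frac38$. Thus $\mathbb E\,\mu^\top\widehat P_k^2c=\frac1{16}+\frac38\cdot\frac14=\frac5{32}$, whereas $\mu^\top P^2c=\frac8{32}$. Since $\mathbb E\widehat P_k=P$, we obtain $\mathbb E\,\mu^\top(q^\star-\widetilde G_kc)=\gamma K$.

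Taking expectations in (14) and using $\mu^\top P=\mu^\top$ gives

$$y_{k+1}=\big(1-(1-\gamma)\alpha_k\big)y_k+\gamma\alpha_k\beta_k(K-y_k),\qquad y_0=\frac{\gamma}{4(1-\gamma)}\ge K.$$

The right-hand side is non-decreasing in $y_k$, and its last term is non-negative at any value below $K$. The product bound follows by induction.

The $k$-th map also fixes $\bar y_k=K\gamma\beta_k/(1-\gamma+\gamma\beta_k)\le K$. If $(\beta_k)$ is non-increasing, then $y_k\ge\bar y_k$ implies $y_{k+1}\ge\bar y_k\ge\bar y_{k+1}$. This proves the second bound. ∎

## 5. Limitations and Future Research

The lower bounds concern the update rules of [17] in exact arithmetic. They are worst-case statements and are compatible with the good behavior reported there on random MDPs.

The main limitation of Theorem 5 is the size of its examples. A slow block of length $M$ uses $M+42$ actions and $\exp(O(M\log M))$ states. We do not know whether rates near $\gamma'$ occur with a polynomial number of states. The approximations in that construction are also not required to be non-negative. If non-negativity is imposed, Proposition 4 still excludes a superlinear guarantee, but the exact worst-case rate is open.

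Theorems 1 and 3 assume bounded gains. It remains to decide whether approximations converging to a singular $I-\gamma\widetilde P$ can prevent finite termination of secant QPI when the optimal policy is unique.

Finally, the bias in Theorem 6 arises because the gain and the residual are computed from the same sample. Building the gain from independent samples removes this source of bias, and the stability of such a method with non-vanishing weights deserves study.
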